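\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\def\bbR{\mathbb{R}}
\def\tg{\tilde{\gamma}}
\def\hg{\hat{\gamma}}
\def\dtg{\dot{\tilde{\gamma}}}
\def\bone{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{When Mismatched Networks Can Be Pinned Without Communication: A Lie Bracket Adaptive Law and a Detectability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when physically coupled, mismatched nonlinear systems can be pinned exactly to a bounded reference trajectory by controllers that exchange no messages. The systems are fully actuated, their nominal model is known, and their constant mismatches enter linearly. Each controller measures only the state of its own system, and only the pinned ones see the reference. First, we give an adaptive law whose regressor is a Lie bracket of the nominal dynamics with the mismatch directions. For undirected networks with Lipschitz mismatch directions that satisfy the usual one-sided Lipschitz and spectral pinning conditions, it converges exponentially from all initial states, provided that the bracket is exciting along the reference, the mismatch is small relative to the coupling, and two gains are suitably chosen. Next, we consider any nonzero inner coupling matrix and any directed network with nonnegative weights that is reachable from a proper subset of pinned nodes. For persistently exciting mismatch directions, and among causal controllers that stay inactive on nominal trajectories, we prove that local robust exponential pinning without communication is possible if and only if a detectability condition on a single system holds. We evaluate the conditions for Lorenz oscillators.
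\end{abstract}

\textbf{\textit{Index terms}:} Synchronization, pinning control, parameter mismatch, decentralized adaptive control, Lie bracket, detectability.

\section{Introduction}

Diffusively coupled identical systems can synchronize exactly \cite{Pecora}, and they can be steered to a prescribed trajectory by supplying it to a few \emph{pinned} nodes \cite{Chen,Yu}. If the parameters of the systems differ, the coupling generally leaves a residual error. This error has been estimated by linearization \cite{Sun}, by Lyapunov functions \cite{Manaffam}, and by strong coupling arguments \cite{Panteley,LeeShim}.

The known ways of removing the error give each controller some measurement from outside its own system. Manaffam, Seyedi, Vosoughi and Javidi \cite{Manaffam} distinguish the physical network, which couples the systems, from the communication network, which couples the controllers. Their first adaptive compensator needs the reference at every node. Their second needs it at a few nodes only, together with a connected communication network. They suggest on intuitive grounds that this connectivity is needed, because every estimator has to learn something about the reference \cite[Remark 4]{Manaffam}. Distributed integral control \cite{Burbano} and distributed adaptive schemes \cite{Imran} also use the states of neighbors. Wang and Slotine \cite{WangSlotine}, and recently Shim, Lee and Anderson \cite{Shim}, avoid a second network by driving the adaptation with the coupling signal, which must then be available to the controller. The exact decentralized tracking result of \cite{Narendra} assumes that the desired trajectories are known to all controllers in advance.

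Suppose instead that an unpinned controller measures nothing but the state of its own system. It is known that information can pass through a plant \cite{Kobayashi}, and robots carrying a common load exploit this \cite{WangSchwager}. Mismatch creates a specific difficulty. From its own trajectory, a node can recover only the \emph{sum} of the mismatch force and the coupling force, and in a nearly synchronized network these two almost cancel. The mismatch thus acts as an unknown, state dependent bias on the only signal that carries information about the reference. Related questions for constant sensor biases are studied in \cite{Shi}.

In this paper, we determine when the two forces can be separated. Throughout, the systems are fully actuated, their nominal model is known, and the mismatches are constant and enter linearly. First, Theorem \ref{th:global} gives an explicit adaptive law that uses no communication. Its regressor is a Lie bracket. For undirected networks under the Lipschitz-type and spectral conditions of Assumptions \ref{as:quad} and \ref{as:net}, the law converges from all initial states if the bracket is exciting, the mismatch is small relative to the coupling, and the gains are suitably chosen. Under persistent excitation, the thresholds are the same for all these networks.

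Then, Theorem \ref{th:iff} gives an exact criterion for local robust pinning. It allows directed networks, singular inner coupling and arbitrarily weak links. It assumes persistently exciting mismatch directions, and it covers all causal controllers that stay inactive on nominal trajectories. If one system passes a detectability test, no communication link is needed. If it fails the test, an undirected communication network must join \emph{every} node to a pinned node. Theorem \ref{th:test} makes the test explicit. For a hyperbolic limit cycle with scalar inner coupling, for instance, only a pure frequency mismatch requires communication. To our knowledge, neither the law nor the criterion has appeared before. Finally, we apply the results to the Lorenz oscillators of \cite{Manaffam}, where the answer depends on which coordinate is coupled.

\section{Preliminaries}

\subsection{Notations and Background}
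The Euclidean norm and its induced norm are written $\|\cdot\|$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$, and $\|\psi\|_{\mathcal I}=(\int_{\mathcal I}\|\psi\|^2dt)^{1/2}$ for an interval $\mathcal I$. We write $\partial f$ for a Jacobian, $H^{(s)}=(H+H^T)/2$, and $a_+=\max\{a,0\}$. A node variable without its index denotes the stack over all $N$ nodes. On stacked vectors, an $N\times N$ network matrix $M$ acts as $M\otimes I$, and a matrix $X$ common to all nodes acts as $I_N\otimes X$. These two actions commute.

\begin{definition}[Excitation]
For a continuous matrix function $\Psi(t)$ and $T>0$, let
\begin{equation}\label{eq:Q}
Q(t)=\frac1T\int_t^{t+T}\Psi^T\Psi\,d\tau,\qquad \alpha(t)=\lambda_{\min}(Q(t)).
\end{equation}
We call $\Psi$ \emph{persistently exciting} (PE) if $\alpha_0\triangleq\inf_t\alpha(t)>0$ for some $T$. We call it \emph{exciting on average} if $\bar\alpha\triangleq\liminf_{t\to\infty}t^{-1}\int_0^t\alpha\,d\tau>0$ for some $T$.
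\end{definition}

As in the strict Lyapunov constructions of \cite{Mazenc}, we use the matrix
\begin{equation}\label{eq:W}
W(t)=\frac1T\int_t^{t+T}(t+T-\tau)\Psi^T\Psi\,d\tau,\qquad \dot W=Q-\Psi^T\Psi,
\end{equation}
which is bounded when $\Psi$ is. We also need two standard facts.

\begin{lemma}[{\cite[Ch. 6]{Berman}}]\label{lem:M}
For a square matrix $B$ with nonpositive off-diagonal entries, the following are equivalent: $-B$ is Hurwitz; $B\pi$ is a positive vector for some positive vector $\pi$; $B^{-1}$ exists and has nonnegative entries; $PB+B^TP\succ0$ for some diagonal $P\succ0$.
\end{lemma}

\begin{lemma}[Projection, cf. \cite{Pomet}]\label{lem:proj}
Let $\rho>0$. Put $\Proj(\hg,v)=v$ if $\|\hg\|\le\rho$, and otherwise
\[
\Proj(\hg,v)=v-\min\Big\{1,\frac{\|\hg\|}{\rho}-1\Big\}\frac{(\hg^Tv)_+}{\|\hg\|^2}\,\hg .
\]
This map is locally Lipschitz, and $\|\Proj(\hg,v)\|\le\|v\|$. If $\|\hg\|\ge2\rho$, then $\hg^T\Proj(\hg,v)\le0$. If $\|\gamma\|\le\rho$, then $(\hg-\gamma)^T\Proj(\hg,v)\le(\hg-\gamma)^Tv$.
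\end{lemma}

\subsection{Systems Model}
We use the model of \cite{Manaffam} with an added continuous disturbance $d_i$:
\begin{equation}\label{eq:net}
\dot x_i=f(x_i)+G(x_i)\gamma_i+\sum_{j=1}^Na_{ij}H(x_j-x_i)+u_i+d_i,\qquad i=1,\dots,N.
\end{equation}
Here $x_i,u_i\in\bbR^n$ are the state and the input, and $\gamma_i\in\bbR^m$ is the unknown mismatch. The controllers know $f$, $G$ and $H$. The weights $a_{ij}$ describe the physical network, whose Laplacian is $L$. The coupling term is not measured.

The reference $s(t)$, $t\ge0$, solves $\dot s=f(s)$. Any solution of this equation is called \emph{nominal}. A pinned node measures $s$ and has a gain $z_i>0$, and the other nodes have $z_i=0$. We set
\[
e_i=x_i-s,\qquad M=L+\diag(z_1,\dots,z_N),\qquad A(t)=\partial f(s(t)).
\]
A subscript $s$ denotes evaluation along the reference, as in $G_s(t)=G(s(t))$.

\begin{assumption}\label{as:basic}
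The maps $f$ and $G$ are smooth, $H\ne0$, the reference is bounded, and the $\gamma_i$ are constant. The weights $a_{ij}$ are nonnegative, and every node can be reached from a pinned node along physical links, where $a_{ij}>0$ is a link from $j$ to $i$.
\end{assumption}

It is well known that $M$ then has the properties in Lemma \ref{lem:M}. The next two assumptions are used only for Theorem \ref{th:global}.

\begin{assumption}\label{as:quad}
The map $G$ is globally Lipschitz, and $\|\gamma_i\|\le\rho$ for a known $\rho>0$. There is a symmetric $F\succeq0$ such that
\[
(x-s(t))^T[f(x)-f(s(t))]\le(x-s(t))^TF(x-s(t)),\qquad \forall x\in\bbR^n,\ t\ge0 .
\]
\end{assumption}

\begin{assumption}\label{as:net}
The physical network is undirected. The eigenvalues $\mu_1\le\dots\le\mu_N$ of $M$ exceed a number $\mu_0>0$ for which $F-\mu_0H^{(s)}\prec0$.
\end{assumption}

This is the spectral condition of \cite{Manaffam}, which is also the usual condition for pinning identical systems. It implies $H^{(s)}\succ0$, so $H$ is invertible.

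\subsection{Problem Statements}
\begin{problem}\label{pr:1}
For $d=0$, find controllers that use only $x_i$, and also $s$ at pinned nodes, such that $e(t)\to0$ from every initial state.
\end{problem}

To ask whether communication is necessary, we must specify the competing controllers. Let an undirected \emph{communication graph} on the nodes be given. A \emph{controller}, switched on at a time $t_0$, consists of one causal rule for each connected component. The rule computes the inputs of the nodes in that component from their states and, if the component contains a pinned node, from the reference. It may be nonlinear, time varying or infinite dimensional, and it may depend on $L$. \emph{Without communication} means that the graph has no links.

A controller is \emph{noninvasive} if each rule returns zero as long as all the signals that it has received coincide with one nominal solution. Any controller that keeps a synchronized network without mismatch synchronized, whatever the reference, has this property. The property prevents $s$ from being stored at the unpinned nodes in advance.

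\begin{definition}[Local robust pinning]\label{def:robust}
A controller achieves \emph{local robust pinning} if there are $C_0,\lambda,\delta_0>0$ with the following property. For every $t_0\ge0$, and whenever $\|e(t_0)\|+\|\gamma\|+\sup\|d\|\le\delta_0$, the closed loop has a solution on $[t_0,\infty)$, and every solution satisfies, on its interval of definition,
\begin{equation}\label{eq:iss}
\|e(t)\|\le C_0\exp(-\lambda(t-t_0))\big(\|e(t_0)\|+\|\gamma\|\big)+C_0\sup_{[t_0,t]}\|d\| .
\end{equation}
\end{definition}

\begin{problem}\label{pr:2}
Determine when a noninvasive controller can achieve local robust pinning although some component of the communication graph contains no pinned node.
\end{problem}

\section{Analytical Results}
We first solve Problem \ref{pr:1} under an excitation condition and a bound on the mismatch. We then solve Problem \ref{pr:2}, which also shows where the excitation condition comes from.

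\subsection{Compensation Without Communication}

\subsubsection{Error development}
Let $H$ be invertible and put $K=H^{-1}G$. Define the $n\times m$ matrix $\Phi(x)$ by the Lie bracket
\begin{equation}\label{eq:Phi}
\Phi(x)\eta=[f,K\eta](x)=\partial(K\eta)(x)f(x)-\partial f(x)K(x)\eta,\qquad\eta\in\bbR^m .
\end{equation}
Along the reference, $\Phi_s=\dot K_s-AK_s$. With gains $k,\kappa>0$, we propose the law
\begin{subequations}\label{eq:law}
\begin{align}
u_i&=-z_iH(x_i-s)-G(x_i)\hg_i,\\
\dot\xi_i&=f(x_i)+\kappa(x_i-\xi_i),\qquad r_i=\kappa H^{-1}(x_i-\xi_i),\\
\dot{\hg}_i&=k\Proj\big(\hg_i,\Phi(x_i)^Tr_i\big).
\end{align}
\end{subequations}
The input has the same form as in \cite{Manaffam}, but the estimator uses $x_i$ alone.

Let $d=0$ and $\tg_i=\gamma_i-\hg_i$. The \emph{residual}
\begin{equation}\label{eq:y}
y_i\triangleq H^{-1}\big(\dot x_i-f(x_i)\big)=K(x_i)\tg_i-(Me)_i
\end{equation}
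measures how far $x_i$ is from being nominal. The signal $r_i$ is a filtered copy of it, because $\dot r_i=\kappa(y_i-r_i)$. To first order, $\dot e=Ae+Hy$ and $Me=K_s\tg-y$. Differentiating \eqref{eq:y} therefore gives
\begin{equation}\label{eq:ydot}
\dot y=(A-MH)y+\Phi_s\tg+p,
\end{equation}
where $p$ consists of higher order terms and a term proportional to $k$; see \eqref{eq:p}.

Equation \eqref{eq:ydot} explains the design. The residual, which each node can obtain, obeys the same stable network dynamics as the tracking error, which the unpinned nodes cannot obtain. The regressor of the residual is $\Phi$ in place of $G$. Using velocities as the passive variables is in the spirit of Krasovskii passivity \cite{Kawano}.

\subsubsection{Results and discussion}
Define
\begin{equation}\label{eq:chi}
\chi=\frac{\sqrt N}{\mu_1},\qquad\text{or alternatively, if $H=hI$ is scalar,}\qquad\chi=\|(M-\mu_0I)^{-1}\|_\infty .
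\end{equation}
Up to a constant, $\rho\chi$ bounds the error that the coupling alone would leave, when this product is small.

\begin{theorem}[Lie bracket compensation]\label{th:global}
Let Assumptions \ref{as:basic}--\ref{as:net} hold and let $d=0$.

(a) Suppose that $\Phi_s$ is PE. Then there is $\nu_0>0$ such that, if
\begin{equation}\label{eq:small}
\max\{\rho\chi,\ k,\ 1/\kappa\}\le\nu_0,
\end{equation}
the errors $e$ and $\tg$ converge to zero exponentially along every solution of \eqref{eq:net}, \eqref{eq:law} with $\|\hg_i(0)\|\le2\rho$ for all $i$. The states $x(0)$ and $\xi(0)$ are arbitrary. The number $\nu_0$ depends only on $f,G,H,F,\mu_0$, a bound on $s$, and the excitation constants $T,\alpha_0$. In particular, it does not depend on $N$ or on the graph.

(b) If $\Phi_s$ is only exciting on average, the same convergence holds, with $\nu_0$ depending on $\bar\alpha$ in place of $\alpha_0$, and also on an upper bound for $\mu_N/\mu_1$.
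\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:global}.
\end{IEEEproof}

\begin{remark}
The law \eqref{eq:law} has $n+m$ states per node. It uses no clock, no probing signal and no coupling weights. If all $a_{ij}$ and $z_i$ are multiplied by a growing common factor, then $\chi\to0$ while $\mu_N/\mu_1$ stays fixed. Hence any given mismatch bound $\rho$ is admissible for strong enough coupling and pinning.
\end{remark}

\begin{remark}
The restriction on $\rho\chi$ cannot be removed by a better noninvasive controller. Take $f(x)=x-x^3$, $G=H=F=1$ and $s\equiv1$, so that $\Phi_s=2$. Take two nodes with $a_{12}=a_{21}=z_1=a\ge6$ and $z_2=0$. Then $\mu_1=a(3-\sqrt5)/2$, and Assumption \ref{as:net} holds with $\mu_0=2$. For $\gamma_1=2a$ and $\gamma_2=-2a$, the state $(x_1,x_2)=(1,-1)$ is an equilibrium with $u=0$. Each node sees a nominal solution there, so no noninvasive controller without communication leaves it. With $\rho=2a$, we have $\rho\sqrt N/\mu_1<8$ for every $a$.
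\end{remark}

\subsection{When Communication Is Necessary}

\subsubsection{Error development}
We now keep only Assumption \ref{as:basic}. Suppose that a group of unpinned nodes follows a nearby nominal solution $s+\varepsilon v+o(\varepsilon)$, where
\begin{equation}\label{eq:var}
\dot v=A(t)v .
\end{equation}
The links between this group and the remaining nodes carry forces proportional to $\varepsilon Hv$. If $Hv=G_s\eta$ for a constant $\eta$, suitable mismatches cancel these forces to first order, and no node notices the error. The following condition excludes this in a uniform way.

\begin{definition}[Detectable mismatch]\label{def:det}
The mismatch is \emph{detectable along $s$} if there are $T,c_0>0$ such that, for all $t_0\ge0$, all $\eta\in\bbR^m$ and all solutions $v$ of \eqref{eq:var},
\begin{equation}\label{eq:det}
\|v(t_0+T)\|+\|\eta\|\le\tfrac12\|v(t_0)\|+c_0\|Hv-G_s\eta\|_{[t_0,t_0+T]} .
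\end{equation}
\end{definition}

This is a form of uniform detectability \cite{AndersonMoore} for the system $\dot v=Av$, $\dot\eta=0$ with output $Hv-G_s\eta$. It does not involve the network. Applying \eqref{eq:det} on $j\ge1$ consecutive windows gives
\begin{equation}\label{eq:iter}
\|v(t_0+jT)\|+\|\eta\|\le2^{-j}\|v(t_0)\|+2c_0\|Hv-G_s\eta\|_{[t_0,t_0+jT]} .
\end{equation}
Detectability supplies excitation in the following way.

\begin{lemma}\label{lem:lift}
Let the mismatch be detectable along $s$, and let $J:[t_0,\infty)\to\bbR^{n\times m}$ be bounded and continuously differentiable. Then $\col(\dot J-AJ,\ HJ-G_s)$ is PE, with constants that depend on $J$ and $t_0$ only through a bound on $J$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:lift}.
\end{IEEEproof}

\subsubsection{Results and discussion}

\begin{theorem}[Exact criterion]\label{th:iff}
Let Assumption \ref{as:basic} hold, let $G_s$ be PE, and let at least one node be unpinned. The following are equivalent.
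\begin{enumerate}
\item[(i)] The mismatch is detectable along $s$.
\item[(ii)] Some smooth, finite dimensional, time invariant, noninvasive controller achieves local robust pinning without communication.
\item[(iii)] Some noninvasive controller achieves local robust pinning over some undirected communication graph that has a component with no pinned node.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:iff}.
\end{IEEEproof}

\begin{remark}
The theorem leaves no intermediate case. If (i) fails and $N_p$ nodes are pinned, every component must contain a pinned node, so at least $N-N_p$ links are needed. That many links already suffice to relay $s$ to every node. Which case occurs is independent of the physical network and of its strength. The gains of the controller in (ii), and the constants in \eqref{eq:iss}, do depend on the network.
\end{remark}

\begin{theorem}[Tests for detectability]\label{th:test}
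Let Assumption \ref{as:basic} hold.

(a) If $H$ is invertible, the mismatch is detectable along $s$ if and only if $\Phi_s$ is PE.

(b) Let $s$ be a nonconstant periodic solution for which $1$ is a simple Floquet multiplier, and let $G_s$ be PE. The mismatch is detectable along $s$ if and only if both of the following hold:
\begin{enumerate}
\item[(b1)] every solution of \eqref{eq:var} with $Hv\equiv0$ tends to zero;
\item[(b2)] there is no $\eta\in\bbR^m$ with $G(s(t))\eta\equiv Hf(s(t))$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:test}.
\end{IEEEproof}

\begin{remark}
By part (a), the excitation condition of Theorem \ref{th:global}(a) is exactly condition (i) of Theorem \ref{th:iff}. It fails whenever a field $H^{-1}G\eta$ with $\eta\neq0$ commutes with $f$, that is, generates a symmetry of the nominal system. Integrators with constant biases are of this kind. For a periodic reference as in part (b) and $H=hI$, condition (b1) is automatic. The only obstruction is then a mismatch that changes nothing on the orbit except its speed.
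\end{remark}

\section{Worked Example}
Consider the Lorenz system with the mismatch directions of \cite{Manaffam},
\[
f(x)=\begin{bmatrix}a(x_2-x_1)\\ bx_1-x_2-x_1x_3\\ x_1x_2-cx_3\end{bmatrix},\qquad G(x)=\diag(x_2-x_1,\ x_1,\ -x_3),
\]
where $(a,b,c)=(10,28,8/3)$. In this section, subscripts denote coordinates. We check the conditions analytically for three inner couplings, each with $h>0$.

\emph{Coupling through all coordinates, $H=hI$.} Here $G$ is linear, and
\[
f(s+e)-f(s)=Ae+\col(0,-e_1e_3,e_1e_2).
\]
The last vector is orthogonal to $e$, so Assumption \ref{as:quad} holds with $F=\sup_t\|A(t)\|\,I$. From \eqref{eq:Phi},
\[
\Phi(x)=\frac1h\begin{bmatrix}
bx_1-x_2-x_1x_3&-ax_1&0\\
(x_3-b)(x_2-x_1)&a(x_2-x_1)+x_1&-x_1x_3\\
x_2(x_1-x_2)&-x_1^2&-x_1x_2
\end{bmatrix}.
\]
For $\eta\ne0$, the third entry of $\Phi\eta$ is a nonzero quadratic form in $(x_1,x_2)$. Suppose that $\Phi\eta$ vanishes on a time interval along a solution that is bounded on all of $\bbR$. By analyticity, $(x_1,x_2)$ stays on one line through the origin for all time. The first Lorenz equation and boundedness force $x_1$ and $x_2$ to be constant, and the third then forces $x_3$ to be constant. So the solution is an equilibrium.

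For fixed $T$, the number $\alpha(t)$ in \eqref{eq:Q} is a continuous function of $s(t)$. We have just shown that this function is positive at every point of the limit set of $s$ other than the equilibria. Hence $\Phi_s$ is PE if the limit set contains no equilibrium, as for every nonconstant periodic reference. It is exciting on average if the times that $s$ spends outside some neighborhood of the equilibria have positive lower density. The Lorenz attractor is the support of a measure that describes the time averages of Lebesgue almost every point in its basin \cite{Tucker,Araujo}. Theorem \ref{th:global}(b) therefore applies to almost every reference in that basin. For such a reference, sufficiently strong coupling and pinning give exact synchronization and recover all three parameters at every node, without communication.

\emph{Coupling through the second coordinate, $H=\diag(0,h,0)$.} Let $s$ be periodic as in Theorem \ref{th:test}(b). No diagonal entry of $G_s$ vanishes identically, so $G_s$ is PE. If $v_2\equiv0$, then $\dot v_1=-av_1$ and $\dot v_3=s_2v_1-cv_3$, so (b1) holds. A failure of (b2) would give $h\dot s_2=\eta_2s_1$. Together with $\dot s_1=a(s_2-s_1)$, this is a planar linear system with negative trace, which has no nonconstant periodic solution. Thus (b2) holds, and local robust pinning needs no communication.

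\emph{Coupling through the first coordinate, $H=\diag(h,0,0)$.} Now $Hf=G\eta$ with $\eta=\col(ha,0,0)$. If statement (iii) of Theorem \ref{th:iff} held, inequality \eqref{eq:conv} below with $v=f(s)$ would force $\dot s$ to decay exponentially. So, unless the reference converges to an equilibrium, noninvasive local robust pinning requires a communication path from every node to a pinned node, however strong the coupling is.

\section{Conclusion}
A node can learn its mismatch from its own trajectory if the mismatch cannot imitate the coupling force exerted by a neighboring nominal trajectory. For fully actuated systems with persistently exciting mismatch directions, the corresponding detectability condition is necessary and sufficient for noninvasive local robust pinning without communication. For invertible inner coupling, it is the excitation of a Lie bracket. Under the hypotheses of Theorem \ref{th:global}, that bracket also provides a simple law that converges from all initial states. We have not optimized the thresholds, and we have not treated partial state measurements, measurement noise or underactuated systems.

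\appendices

\section{Proof of Theorem \ref{th:global}}\label{ap:global}
Let $\nu=\max\{\rho\chi,k,1/\kappa\}\le1$. The letters $c,C$ denote positive constants that depend only on $f,G,H,F,\mu_0,T$ and the bound on $s$. Both choices in \eqref{eq:chi} satisfy $\chi\ge1/\mu_1$, so $\rho/\mu_1\le\nu$.

For stacked vectors, put $\|v\|_\pm=\|M^{\pm1/2}v\|$. Then $|v^Tw|\le\|v\|_+\|w\|_-$ and $\|Mv\|_-=\|v\|_+$. A matrix $X$ common to all nodes satisfies $\|Xv\|_\pm\le\|X\|\|v\|_\pm$. Moreover,
\begin{equation}\label{eq:norms}
\sqrt{\mu_1}\,\|v\|_-\le\|v\|\le\frac{\|v\|_+}{\sqrt{\mu_1}},\qquad
\|v\|_+^2=\sum_{i<j}a_{ij}\|v_i-v_j\|^2+\sum_iz_i\|v_i\|^2 .
\end{equation}
Let $\sigma=\lambda_{\min}(H^{(s)}-F/\mu_0)>0$. Since $F\succeq0$, we have $\mu H^{(s)}-F\succeq\sigma\mu I$ for all $\mu\ge\mu_0$. Diagonalizing $M$ gives
\begin{equation}\label{eq:coer}
v^T(F-MH)v\le-\sigma\|v\|_+^2 .
\end{equation}
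Letting $x\to s(t)$ in Assumption \ref{as:quad} shows $A^{(s)}\preceq F$. So \eqref{eq:coer} also holds with $A$ in place of $F$.

\emph{Step 1: approximate synchronization.} By Lemma \ref{lem:proj}, $\|\hg_i\|\le2\rho$ and $\|\tg_i\|\le3\rho$ at all times. Choose $\ell$ with $\|G(x_i)\|\le\ell(1+\|e_i\|)$. The error satisfies
\[
\dot e_i=f(x_i)-f(s)-H(Me)_i+G(x_i)\tg_i .
\]
As in the proof of \cite[Theorem 1]{Manaffam}, a quadratic estimate gives
\[
\tfrac12\tfrac{d}{dt}\|e\|^2\le-(\sigma\mu_1-3\ell\rho)\|e\|^2+3\ell\rho\sqrt N\|e\| .
\]
For small $\nu$, it follows that $e$ is bounded and $\limsup\|e\|\le6\ell\rho\sqrt N/(\sigma\mu_1)$. Then $y$ and $r$ are bounded as well, and the solution exists for all $t\ge0$.

For the second choice of $\chi$, we have $H=hI$ and $F\prec\mu_0hI$. The upper Dini derivatives then satisfy
\[
D^+\|e_i\|\le-\sum_jB_{ij}\|e_j\|+3\ell\rho,\qquad B=h(M-\mu_0I)-3\ell\rho I .
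\]
By Lemma \ref{lem:M}, $\pi=(M-\mu_0I)^{-1}\bone$ is positive and its largest entry is $\chi$. For small $\nu$, we get $B\pi\ge(h/2)\bone$ entrywise. Thus $-B$ is Hurwitz and $B^{-1}\bone\le2\pi/h$. The comparison principle for cooperative systems gives $\limsup\|e_i\|\le6\ell\rho\chi/h$.

In both cases, for small $\nu$, there is a time $t_1$ such that
\begin{equation}\label{eq:near}
\max_i\|e_i(t)\|\le C\nu\le1,\qquad t\ge t_1 .
\end{equation}
From now on $t\ge t_1$.

\emph{Step 2: the residual equation.} Let $\omega_i=f(x_i)-f(s)-Ae_i$, so that $\dot e=Ae+Hy+\omega$. Let $K_x$ and $\Phi_x$ be block diagonal with blocks $K(x_i)$ and $\Phi(x_i)$. We differentiate \eqref{eq:y} and use \eqref{eq:Phi}, $\dot x_i=f(x_i)+Hy_i$ and $Me=K_x\tg-y$. This gives \eqref{eq:ydot} with
\begin{equation}\label{eq:p}
\begin{aligned}
p&=q-M\omega+K_x\dtg,\\
q_i&=[\Phi(x_i)-\Phi_s]\tg_i+[\partial f(x_i)-A]K(x_i)\tg_i+\partial(K\tg_i)(x_i)Hy_i .
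\end{aligned}
\end{equation}
Put
\[
Y=\|y\|_+,\qquad R=\|r\|_+,\qquad\Theta=\|\tg\|_-,\qquad\Sigma^2=Y^2+R^2+\Theta^2 .
\]
Since $\|(K_x-K_s)\tg\|\le C\rho\|e\|$ and $\rho/\mu_1\le\nu$, the inequalities \eqref{eq:norms} give
\[
\|e\|_+=\|K_x\tg-y\|_-\le C\Theta+C\nu\|e\|_++CY .
\]
Hence $\|e\|_+\le C\Sigma$ for small $\nu$. In the same way, the bounds $\|q\|\le C\rho(\|e\|+\|y\|)$, $\|(\Phi_x-\Phi_s)\tg\|\le C\rho\|e\|$ and $\|\dtg\|\le Ck\|r\|$ give
\begin{equation}\label{eq:err}
\|q\|_-+\|(\Phi_x-\Phi_s)\tg\|_-+\|\dtg\|_-+\|K_x\dtg\|_-\le C\nu\Sigma .
\end{equation}
The map $e_i\mapsto\omega_i$ is the same at every node, vanishes at zero, and is $C\nu$-Lipschitz on the ball \eqref{eq:near}. The last formula in \eqref{eq:norms} therefore gives $\|M\omega\|_-=\|\omega\|_+\le C\nu\|e\|_+$. Altogether,
\begin{equation}\label{eq:pbound}
\|p\|_-\le C\nu\Sigma .
\end{equation}

\emph{Step 3: a strict Lyapunov function.} Let
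\[
V_1=\frac12\|y\|^2+\frac{\|\tg\|^2}{2k}+\frac{\sigma R^2}{2\kappa}-\frac1\kappa r^T\Phi_s\tg .
\]
Lemma \ref{lem:proj} gives $\tg^T\dtg\le-kr^T\Phi_x\tg$. The derivative of the third term is $\sigma r^TM(y-r)\le\sigma(Y^2-R^2)/2$. When the four derivatives are added, the terms $y^T\Phi_s\tg$ and $r^T\Phi_s\tg$ cancel. By \eqref{eq:coer}, \eqref{eq:err} and \eqref{eq:pbound},
\begin{align*}
\dot V_1&\le-\frac\sigma2(Y^2+R^2)+y^Tp-r^T(\Phi_x-\Phi_s)\tg-\frac1\kappa r^T(\dot\Phi_s\tg+\Phi_s\dtg)\\
&\le-\frac\sigma2(Y^2+R^2)+C\nu\Sigma^2 .
\end{align*}
Next, take $Q$ and $W$ from \eqref{eq:Q} and \eqref{eq:W} with $\Psi=\Phi_s$, and let
\[
V_2=-y^TM^{-1}\Phi_s\tg-\tg^TM^{-1}W\tg .
\]
Since $\|(A-MH)y\|_-\le CY$,
\begin{align*}
\dot V_2={}&-\tg^TM^{-1}Q\tg-[(A-MH)y+p]^TM^{-1}\Phi_s\tg\\
&-y^TM^{-1}(\dot\Phi_s\tg+\Phi_s\dtg)-2\tg^TM^{-1}W\dtg\\
\le{}&-\alpha(t)\Theta^2+CY\Theta+C\nu\Sigma^2 .
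\end{align*}
Let $V=V_1+\delta V_2$, with $\delta$ small and $\nu\le\delta^2$. Young's inequality yields
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac\sigma4(Y^2+R^2)-\delta\alpha(t)\Theta^2+C\delta^2\Theta^2 .
\end{equation}
Put $V_0=\|y\|^2+\|\tg\|^2/k+R^2/\kappa$. We have $|r^T\Phi_s\tg|/\kappa\le C\sqrt{k/\kappa}\,V_0$ and $|V_2|\le C\sqrt k\,V_0$. Hence $cV_0\le V\le CV_0$ for small $\delta$.

\emph{Step 4: convergence.} We use the bounds
\[
Y^2+R^2\ge c\Big(\|y\|^2+\frac{R^2}{\kappa}\Big),\qquad\frac{\|\tg\|^2}{\mu_N}\le\Theta^2\le\frac{\|\tg\|^2}{\mu_1},\qquad\frac{\delta k\alpha(t)}{\mu_N}\le C .
\]
In case (a), choose $\delta$ so that $C\delta\le\alpha_0/2$ in \eqref{eq:Vdot}. Then $\dot V\le-(c\delta k\alpha_0/\mu_N)V$. In case (b), \eqref{eq:Vdot} gives
\[
\dot V\le-\delta k\Big(\frac{c\,\alpha(t)}{\mu_N}-\frac{C\delta}{\mu_1}\Big)V ,
\]
and we choose $\delta\le c\bar\alpha\mu_1/(2C\mu_N)$. In both cases $V$ decays exponentially, and we may take $\nu_0=\delta^2$. Hence $y$, $\tg$ and $e=M^{-1}(K_x\tg-y)$ decay exponentially. \hfill$\blacksquare$

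\section{Proof of Lemma \ref{lem:lift}}\label{ap:lift}
Choose $j\ge1$ with $2^{-j}\sup\|J\|\le1/2$. Fix $\eta$ and $\mathcal I=[t,t+jT]$, and let $v$ solve \eqref{eq:var} with $v(t)=J(t)\eta$. Variation of constants gives $\sup_{\mathcal I}\|J\eta-v\|\le C\|(\dot J-AJ)\eta\|_{\mathcal I}$. By \eqref{eq:iter},
\[
\|\eta\|\le\tfrac12\|\eta\|+2c_0\|(HJ-G_s)\eta\|_{\mathcal I}+C\|(\dot J-AJ)\eta\|_{\mathcal I},
\]
which proves the claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:iff}}\label{ap:iff}
Statement (ii) implies (iii), because an isolated unpinned node is a component. Below, constants may depend on the network, but not on $t_0$.

\subsection{(iii) implies (i)}
Let $\mathcal K$ be a component with no pinned node, and put $\beta=L\bone_{\mathcal K}$, where $\bone_{\mathcal K}$ is its indicator vector. Fix $\mathcal I=[t_0,t_0+T]$, a vector $\eta$ and a solution $v$ of \eqref{eq:var}. Put $\psi=Hv-G_s\eta$ and $E_0=\|v(t_0)\|+\|\eta\|$.

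For small $\varepsilon>0$, the nominal solution with $s^\varepsilon(t_0)=s(t_0)+\varepsilon v(t_0)$ satisfies $s^\varepsilon=s+\varepsilon v+o(\varepsilon)$ uniformly on $\mathcal I$. Set $x_i=s^\varepsilon$ for $i\in\mathcal K$ and $x_i=s$ otherwise, and choose
\[
\gamma_i=\varepsilon\beta_i\eta,\qquad d_i=\beta_i\big[H(s^\varepsilon-s)-\varepsilon G(x_i)\eta\big]=\varepsilon\beta_i\psi+o(\varepsilon).
\]
Every component receives a single nominal solution, so $u=0$. The coupling term of node $i$ is $-\beta_iH(s^\varepsilon-s)$, and it cancels $G(x_i)\gamma_i+d_i$. Hence $x$ is a closed loop solution on $\mathcal I$. We apply \eqref{eq:iss}, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
\begin{equation}\label{eq:conv}
\|v(t)\|\le C_1\exp(-\lambda(t-t_0))E_0+C_1\sup_{\mathcal I}\|\psi\|,\qquad t\in\mathcal I,
\end{equation}
with $C_1$ independent of $T$. So far, no excitation has been used.

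Let $T_G$ be an excitation window of $G_s$, and let $T\ge T_G$. On the last $T_G$ time units of $\mathcal I$, we have $\|\eta\|\le C\sup\|G_s\eta\|\le C\sup(\|v\|+\|\psi\|)$. By \eqref{eq:conv}, we can fix $T$ so large that
\[
\|v(t_0+T)\|+\|\eta\|\le\tfrac18E_0+C_2\sup_{\mathcal I}\|\psi\| .
\]
On $\mathcal I$ we have $\|\dot\psi\|\le C_3E_0$. Hence $\sup_{\mathcal I}\|\psi\|\le C_3\tau E_0+\tau^{-1/2}\|\psi\|_{\mathcal I}$ for every $\tau\in(0,T]$. Choosing $\tau$ with $C_2C_3\tau\le1/8$ gives
\[
\|v(t_0+T)\|+\tfrac34\|\eta\|\le\tfrac14\|v(t_0)\|+C\|\psi\|_{\mathcal I},
\]
which implies \eqref{eq:det}.

\subsection{(i) implies (ii)}
The construction extends \eqref{eq:law} by two known devices: a Riccati gain, as in the synchronization of linear systems \cite{Tuna}, and a filtered regressor, as in adaptive observers \cite{Zhang}.

\emph{Step 1: the controller.} Factor $H=H_1H_2$, where $H_1^TH_1=I$ and $H_2$ has full row rank. Let $H_2^\dagger$ be a right inverse of $H_2$. Put $G^\parallel=H_1^TG$ and $G^\perp=G-H_1G^\parallel$, so that $H_1^TG^\perp=0$. Let $\mathcal L_fG^\parallel$ be the derivative of $G^\parallel$ along $f$, and let $A_i=\partial f(x_i)$. Node $i$ runs the filters
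\begin{subequations}\label{eq:filters}
\begin{align}
\dot\Pi_i&=H_2^TH_2-\Pi_iA_i-A_i^T\Pi_i-\Pi_i^2,\qquad\Lambda_i=\Pi_i^{-1}H_2^T,\label{eq:ric}\\
\dot J_i&=A_iJ_i+\Lambda_i\Gamma_i,\qquad
\Gamma_i=(H_2\Lambda_i)^{-1}\big[\mathcal L_fG^\parallel(x_i)+G^\parallel(x_i)-H_2(A_i+I)J_i\big],\label{eq:J}
\end{align}
\end{subequations}
with $\Pi_i(t_0)=I$ and $J_i(t_0)=H_2^\dagger G^\parallel(x_i(t_0))$. With gains $g,k,\kappa>0$, it applies
\begin{subequations}\label{eq:law2}
\begin{align}
u_i&=-z_iH(x_i-s)-G(x_i)\hg_i-r_i+g\Lambda_iH_1^Tr_i,\\
\dot\xi_i&=f(x_i)+g\Lambda_iH_1^Tr_i,\qquad r_i=\kappa(x_i-\xi_i),\\
\dot{\hg}_i&=k\big(H_1\Gamma_i+G^\perp(x_i)\big)^Tr_i,
\end{align}
\end{subequations}
with $\xi_i(t_0)=x_i(t_0)$ and $\hg_i(t_0)=0$. If $x_i$ is nominal, then $r_i$ solves a homogeneous linear equation with zero initial value. So $r_i$ and $\hg_i$ vanish, and the controller is noninvasive.

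\emph{Step 2: the filters.} Let $\Pi,\Lambda,J,\Gamma$ be the values of \eqref{eq:filters} for $x_i=s$. Along any solution of $\dot v=(A+\Pi)v$, equation \eqref{eq:ric} gives
\begin{equation}\label{eq:ricid}
v(t)^T\Pi(t)v(t)=\|v(t_0)\|^2+\|Hv\|^2_{[t_0,t]}+\|\Pi v\|^2_{[t_0,t]} .
\end{equation}
Thus $\Pi\succ0$. Its largest eigenvalue $\bar\lambda$ satisfies $D^+\bar\lambda\le\|H\|^2+2\|A\|\bar\lambda-\bar\lambda^2$, so $\Pi$ exists for all $t\geq t_0$ and is bounded. The same argument shows that \eqref{eq:filters} is well defined along every continuous signal $x_i$.

On a window $[\tau,\tau+T]\subset[t_0,t]$, compare $v$ with the solution of \eqref{eq:var} that has the same value at $\tau$. The two differ by at most $C\|\Pi v\|_{[t_0,t]}$. So \eqref{eq:det} with $\eta=0$ gives
\[
\|v(\tau+T)\|\le\tfrac12\|v(\tau)\|+C\big(\|Hv\|_{[t_0,t]}+\|\Pi v\|_{[t_0,t]}\big).
\]
We iterate this and use Gronwall's inequality on the last, incomplete window. It follows that $\|v(t)\|^2$ is at most a constant times the right side of \eqref{eq:ricid}. As $v(t)$ is arbitrary, $cI\preceq\Pi\preceq CI$.

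The linearization of \eqref{eq:ric} with respect to $\Pi_i$ is $\dot\Delta=-(A+\Pi)^T\Delta-\Delta(A+\Pi)$. Its solutions are $\Xi(t,\tau)\Delta(\tau)\Xi(t,\tau)^T$, where $\Xi$ is the transition matrix of $\dot\varphi=-(A+\Pi)^T\varphi$. Along the latter equation,
\[
\tfrac d{dt}\varphi^T\Pi^{-1}\varphi=-\|H_2\Pi^{-1}\varphi\|^2-\|\varphi\|^2 .
\]
Hence this linearization is uniformly exponentially stable (UES).

Equation \eqref{eq:J} is affine in $J$. A column $v$ of a solution of its homogeneous part satisfies $\frac d{dt}H_2v=-H_2v$. Since $\Pi\Lambda=H_2^T$, it also satisfies
\[
\tfrac d{dt}v^T\Pi v\le\|H_2v\|^2-\|\Pi v\|^2+C\|H_2v\|\|v\|\le-c\|v\|^2+C\|H_2v\|^2 .
\]
So the homogeneous part is UES. It follows that $J$, $\Gamma$, $\Psi\triangleq\Lambda\Gamma=\dot J-AJ$ and $\dot\Psi$ are bounded. The difference $H_2J-G_s^\parallel$ starts at zero and its derivative equals its negative. Hence
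\begin{equation}\label{eq:HJ}
HJ=G_s-G^\perp_s .
\end{equation}
By Lemma \ref{lem:lift}, $\col(\Psi,G^\perp_s)$ is PE. Let $W$ and $\alpha_0$ belong to this matrix function.

\emph{Step 3: the linearized network.} Put $w_i=G(x_i)\tg_i-H(Me)_i$. The closed loop satisfies
\[
\dot e_i=f(x_i)-f(s)+w_i-r_i+g\Lambda_iH_1^Tr_i+d_i,\qquad\dot r_i=\kappa(w_i-r_i+d_i).
\]
Set $d=0$ and linearize at $(e,\tg,r)=0$, $\Pi_i=\Pi$, $J_i=J$. The filter states enter the equations for $(e,\tg,r)$ only as factors of $r$, so their deviations drop out of these linearized equations.

Let $\zeta=J\tg-Me$. By \eqref{eq:HJ}, the linearized $w$ equals $H\zeta+G_s^\perp\tg$. Let $p=w-r$. The change of variables from $(e,\tg,r)$ to $(\zeta,\tg,p)$ is bounded with a bounded inverse, and
\begin{align*}
\dot\zeta&=(A-gM\Lambda H_2)\zeta+\Psi\tg+J\dtg+O(\|p\|),\\
\dtg&=-k\big(\Gamma^TH_2\zeta+(G_s^\perp)^TG_s^\perp\tg\big)+O(\|p\|),\\
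\dot p&=-\kappa p+O(\|\zeta\|+\|\tg\|+\|p\|).
\end{align*}
The implied constants do not depend on $\kappa$.

First omit the terms $O(\|p\|)$ from the first two equations. Put $E^2=\|\zeta\|^2+\|G_s^\perp\tg\|^2$, so that $\|\dtg\|\le CkE$. By Lemma \ref{lem:M}, choose a diagonal $P\succ0$ and then $g$ such that $g(PM+M^TP)\succeq P$. Let $U_1=\zeta^TP\Pi\zeta+\tg^TP\tg/k$. In its derivative the terms containing $\Gamma$ cancel, because $\Pi\Psi=H_2^T\Gamma$. Thus
\begin{align*}
\dot U_1={}&(H_2\zeta)^T\big[P-g(PM+M^TP)\big]H_2\zeta-(\Pi\zeta)^TP\,\Pi\zeta\\
&-2(G_s^\perp\tg)^TP\,G_s^\perp\tg+2\zeta^TP\Pi J\dtg\ \le\ -cE^2
\end{align*}
for a small $k$, which we now fix. For $U_2=-\zeta^T\Psi\tg-\tg^TW\tg$, identity \eqref{eq:W} gives
\[
\dot U_2\le-\alpha_0\|\tg\|^2+CE(E+\|\tg\|).
\]
For small $\delta$, the form $U=U_1+\delta U_2$ is therefore bounded and uniformly positive definite, and $\dot U\le-c(\|\zeta\|^2+\|\tg\|^2)$. Restoring the omitted terms, we obtain
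\[
\tfrac d{dt}\big(U+\|p\|^2\big)\le-c(\|\zeta\|^2+\|\tg\|^2)-2\kappa\|p\|^2+C\|p\|(\|\zeta\|+\|\tg\|+\|p\|).
\]
The right side is negative definite for a large $\kappa$, which we also fix.

\emph{Step 4: the nonlinear network.} Let $X$ collect $e$, $\tg$, $r$ and all $\Pi_i-\Pi$ and $J_i-J$. Near $X=0$, uniformly in $t$ and $t_0$,
\[
\dot X=\mathcal A(t)X+O(\|X\|^2)+O(\|d\|).
\]
The matrix $\mathcal A$ is bounded and block triangular. Its diagonal blocks are UES by Steps 2 and 3, so it is UES. Also $\|X(t_0)\|\le C(\|e(t_0)\|+\|\gamma\|)$. Variation of constants and Gronwall's inequality, applied in a small ball around zero, show that for small data $X$ stays in that ball and \eqref{eq:iss} holds. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:test}}\label{ap:test}
(a) If the mismatch is detectable, Lemma \ref{lem:lift} with $J=K_s$ shows that $\Phi_s$ is PE. Conversely, let $\Phi_s$ be PE with window $T$. Given $v$ and $\eta$, put $w=v-K_s\eta=H^{-1}(Hv-G_s\eta)$. Then $\dot w=Aw-\Phi_s\eta$. Let $\mathcal I=[t_0,t_1]$ have length $T+2$. Let $\vartheta\ge0$ be a translate of a fixed smooth function that vanishes at the ends of $\mathcal I$ and equals one on $[t_0+1,t_1-1]$. Integration by parts gives
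\[
\alpha_0T\|\eta\|^2\le\int_{\mathcal I}\vartheta\,(\Phi_s\eta)^T(Aw-\dot w)\,dt\le C\|\eta\|\,\|w\|_{\mathcal I},
\]
so $\|\eta\|\le C\|w\|_{\mathcal I}$. For every $\tau\in\mathcal I$, Gronwall's inequality gives $\|w(t_1)\|\le C(\|w(\tau)\|+\|\eta\|)$. Averaging over $\tau$, we get $\|v(t_1)\|+\|\eta\|\le C\|w\|_{\mathcal I}$, which implies \eqref{eq:det}.

(b) If the mismatch is detectable, \eqref{eq:iter} shows that $Hv\equiv G_s\eta$ forces $v\to0$. This gives (b1). It also gives (b2), because $f(s)$ is a nonzero periodic solution of \eqref{eq:var}.

Conversely, assume (b1) and (b2), and let $T_0$ be the period. Consider the $(n+m)$-dimensional space of pairs $(v,\eta)$, where $v$ solves \eqref{eq:var} on $\bbR$. Let $\mathcal N$ be the subspace on which $\psi=Hv-G_s\eta$ vanishes identically.

Let $(v,\eta)\in\mathcal N$. The solution $v(\cdot+T_0)-v$ is annihilated by $H$. It tends to zero by (b1), and does so exponentially by Floquet theory. Hence $v(\cdot+jT_0)$ converges, as $j\to\infty$, to a $T_0$-periodic solution $v_\infty$ with $Hv_\infty=G_s\eta$. Since the multiplier $1$ is simple, $v_\infty$ is a multiple of $f(s)$, and by (b2) the multiple is zero. Then $\eta=0$, because $G_s$ is PE. So $\mathcal N$ consists of pairs $(v,0)$ with $v$ decaying exponentially.

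The shift by $T_0$ is an invertible linear map on the space of pairs. By the Cayley--Hamilton theorem, $\psi$ vanishes identically once it vanishes on $\mathcal I_0=[T_0,(n+m+1)T_0]$. Hence $\|\psi\|_{\mathcal I_0}$ is a norm on the quotient by $\mathcal N$. We can therefore write $v=v'+v''$, with $(v',0)\in\mathcal N$ and $\|v''(0)\|+\|\eta\|\le C\|\psi\|_{\mathcal I_0}$.

By periodicity, it suffices to prove \eqref{eq:det} for $t_0\in[0,T_0]$. Choose $T\ge(n+m+1)T_0$ so that $\|v'(t_0+T)\|\le\frac12\|v'(t_0)\|$ for all these $t_0$ and all $(v',0)\in\mathcal N$. Then
\[
\|v(t_0+T)\|+\|\eta\|\le\tfrac12\|v(t_0)\|+C\|\psi\|_{\mathcal I_0}.
\]
Since $\mathcal I_0\subset[t_0,t_0+T]$, inequality \eqref{eq:det} follows. \hfill$\blacksquare$

\end{document}
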